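\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CI}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HSIC}{{\rm HSIC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reach}{\rightsquigarrow}

\begin{document}

\title{On the Possibility of Dependence Maximization for Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hilbert--Schmidt Independence Criterion (HSIC) can be estimated at the rate $n^{-1/2}$, but Liu and Ruan showed that the feature subset maximizing it can omit relevant features. We prove that this rate is compatible with correct selection. Consider a compact model whose feature distributions satisfy a positivity condition. There is a dependence measure that is Lipschitz in a kernel mean embedding, and whose maximizers are exactly the sufficient subsets, if and only if sufficiency is preserved under weak limits in the model. For a categorical response, this holds if and only if sufficiency can be tested at all. The feature density may be unknown, with any prescribed modulus of continuity, and the response may depend on the features arbitrarily. Such a measure cannot in general be an HSIC: for an open dense set of smooth feature densities in dimension at least three, every choice of kernels fails, even a choice made knowing the density. Without positivity, we show that for a known feature distribution and binary responses such a measure exists exactly when the Gibbs sampler converges under every scan order.
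\end{abstract}

\section{Introduction}

Given features $X\in\R^p$ and a response $Y\in\R$, dependence maximization scores each subset $S$ by a measure of dependence between $X_S$ and $Y$, and keeps a subset with the highest score. A common score is the Hilbert--Schmidt Independence Criterion (HSIC)~\cite{GBSS05,SSGBB12}, which can be estimated at the rate $n^{-1/2}$ without smoothness assumptions. Liu and Ruan~\cite{LR24} showed that, with radial kernels, the population maximizer of HSIC can leave out a feature that is needed to explain $Y$.

Other scores, such as mutual information and explained variance, are maximized by the right subsets. They involve conditional distributions, however, and can be estimated at the parametric rate only under smoothness that grows with the dimension. The counterexample of~\cite{LR24} therefore raises a basic question. \emph{Can a dependence measure be as easy to estimate as HSIC and still select the right features?}

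We show that it can. Under a positivity condition, dependence maximization at the parametric rate is possible on every compact model with a categorical response in which sufficiency of a subset can be tested by any method. We also show that a better choice of kernels does not achieve this, and we identify the obstruction that appears when positivity is dropped.

\subsection{Problem Setup: Definition, Notation and Assumption}

Write $[p]=\{1,\dots,p\}$. For a law $P$ of $(X,Y)$, the law of $X$ is called the \emph{design}, and $E_S$ denotes conditional expectation given $X_S$. A set $S\subseteq[p]$ is \emph{sufficient} if $Y\perp X\mid X_S$. A \emph{model} $\M$ is a nonempty set of laws, and
\[
\CI_S=\{P\in\M: S\text{ is sufficient under }P\}.
\]
Convergence of laws always means weak convergence.

\begin{definition}[Valid dependence measure]
A dependence measure is a family of real functionals $D_S(P)$, $S\subseteq[p]$, such that $D_S(P)$ depends only on the law of $(X_S,Y)$. It is \emph{valid} on $\M$ if, for every $P\in\M$, every maximizer of $S\mapsto D_S(P)$ is sufficient and every minimal sufficient set is a maximizer. It is \emph{uniformly estimable} if each $D_S$ has estimators, based on $n$ i.i.d.\ observations, that converge to it in probability uniformly over $\M$.
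\end{definition}

The second requirement for validity excludes scores that always prefer the full set. Supersets of sufficient sets are sufficient, so a valid measure satisfies
\begin{equation}\label{eq:valid}
\CI_S=\Big\{P\in\M:\ \max_{T\subseteq S}D_T(P)=\max_{T\subseteq[p]}D_T(P)\Big\}.
\end{equation}

Fix a kernel $k(u,u')=\int_{[0,\infty)} e^{-t(u-u')^2}\pi(dt)$ on $\R$, where $\pi$ is a probability measure not concentrated at $0$. The Gaussian and Laplace kernels are examples. Let $d_S(P,Q)$ be the distance between the kernel mean embeddings of the laws of $(X_S,Y)$ under $P$ and $Q$:
\[
d_S(P,Q)^2=\iint k(y,y')\prod_{j\in S}\Big(1+\frac{k(x_j,x_j')}{p}\Big)\,d(P-Q)(x,y)\,d(P-Q)(x',y').
\]
This kernel is continuous, takes values in $[0,e]$, and has a spectral measure with full support. Enlarging $S$ adds a positive semidefinite kernel to it. Hence $d_S$ is a continuous pseudometric, it vanishes exactly when the two laws of $(X_S,Y)$ agree, and
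\begin{equation}\label{eq:dmono}
d_T\le d_S\qquad\text{for }T\subseteq S.
\end{equation}

Let $\psi(y)=k(y,\cdot)$, a unit vector in the Hilbert space of $k$. The variance of $\psi(Y)$ explained by $X_S$, and the amount lost by keeping only $X_S$, are
\[
I_S(P)=\E\|E_S\psi(Y)-\E\psi(Y)\|^2,\qquad \Delta_S(P)=I(P)-I_S(P),\qquad\text{where } I=I_{[p]}.
\]
The quantity $I_S\in[0,1]$ increases with $S$. Since mean embeddings under $k$ determine laws, $I_S=0$ if and only if $X_S\perp Y$, and $\Delta_S=0$ if and only if $S$ is sufficient.

\begin{assumption}[Compactness]\label{as:compact}
The model $\M$ is compact.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
There is a product probability measure $\nu$ on $\R^p$ such that, for all designs $\mu_m$ occurring in $\M$ and all Borel sets $B_m$, we have $\mu_m(B_m)\to0$ if and only if $\nu(B_m)\to0$.
\end{assumption}

Assumption~\ref{as:pos} holds, for example, when the design densities relative to $\nu$ lie in $[1/\Lambda,\Lambda]$ for some $\Lambda<\infty$. It implies that each $P\in\M$ has a smallest sufficient set $S_*$, the Markov blanket (see Lemma~\ref{lem:inter}).

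\subsection{Main Results}

Our main result characterizes the models on which dependence maximization can be made to work.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:compact} and~\ref{as:pos}, consider the following statements.
\begin{enumerate}
\item[(a)] Every $\CI_S$ is closed.
\item[(b)] There is a dependence measure $D$, defined for all laws and valid on $\M$, such that
\[
|D_S(P)-D_S(Q)|\le d_S(P,Q)\qquad\text{for all }S,P,Q.
\]
\item[(c)] Some valid dependence measure is uniformly estimable.
\item[(d)] For every $S$ there are tests of $\CI_S$ whose size tends to $0$ and whose power tends to $1$ at each $P\in\M\setminus\CI_S$.
\end{enumerate}
Then $(a)\Leftrightarrow(b)\Rightarrow(c)\Rightarrow(d)$. If $Y$ takes values in a fixed finite set, all four are equivalent.

Under (a), the measure in (b) can be chosen so that, for $P\in\M$, its maximizers are exactly the sufficient sets, and $D_S(P)\ge0$ with equality exactly when $X_S\perp Y$. If $\widehat P_n$ is the empirical law, then with probability at least $1-\delta$,
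\begin{equation}\label{eq:rate}
\max_{S\subseteq[p]}|D_S(\widehat P_n)-D_S(P)|\le\tau_n:=\sqrt{e/n}\,\big(1+\sqrt{\log(1/\delta)}\big).
\end{equation}
\end{theorem}

The bound~\eqref{eq:rate} does not depend on the dimension or on the model. On the same event, the set
\[
\widehat S=\{j: D_{[p]}(\widehat P_n)-D_{[p]\setminus\{j\}}(\widehat P_n)>2\tau_n\}
\]
is contained in $S_*$, and it equals $S_*$ once $n$ exceeds a threshold depending on $P$ and $\delta$.

Condition (a) follows from very little regularity, in either the design or the response.

\begin{proposition}\label{prop:models}
Assumptions~\ref{as:compact} and~\ref{as:pos} and condition (a) hold in each of the following models.
\begin{enumerate}
\item[(i)] The design ranges over an $L^1(\nu)$-compact family of a.e.\ positive densities relative to a product probability measure $\nu$. The conditional law of $Y\in[-1,1]$ given $X$ is arbitrary.
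\item[(ii)] The design has an arbitrary density on $[0,1]^p$ with values in $[1/\Lambda,\Lambda]$. The response is $\pm1$-valued, and $\E[Y|X=\cdot\,]$ ranges over a compact subset of the unit ball of $C([0,1]^p)$.
\end{enumerate}
\end{proposition}

Model (i) covers all densities on the cube with a given positive lower bound and a given modulus of continuity. It also covers compact families of nondegenerate Gaussian designs. In these examples the explained variance $I$ is not uniformly estimable at any rate: the binary responses with $\E[Y|X]=\sin(mX_1)$ converge to independence as $m\to\infty$, while $I$ stays away from zero (see Lemma~\ref{lem:cont}).

Theorem~\ref{thm:main} does not say how far an insufficient set falls below the maximum. This gap is polynomial whenever the embedding determines the explained variance at a polynomial rate.

\begin{theorem}\label{thm:gap}
Let $\M$ be compact, with design densities in $[1/\Lambda,\Lambda]$ relative to a product probability measure. Suppose that, for some $A<\infty$ and $\theta\in(0,1)$,
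\begin{equation}\label{eq:modulus}
|I_S(P)-I_S(Q)|\le A\,d_S(P,Q)^\theta\qquad\text{for all }S\text{ and all }P,Q\in\M.
\end{equation}
Then (a) holds, and the measure constructed for Theorem~\ref{thm:main} satisfies
\[
D_{[p]}(P)-D_S(P)\ \ge\ \frac{c\,\Delta_S(P)^{1/\theta}}{\log^2(2/\Delta_S(P))}\qquad\text{for }P\in\M\setminus\CI_S,
\]
where $c>0$ depends only on $p,\Lambda,A,\theta$.
\end{theorem}

Thus $\widehat S$ finds every feature whose removal costs at least a constant times $(n^{-1/2}\log^2n)^\theta$ in explained variance. With the Laplace kernel and a binary response, \eqref{eq:modulus} holds for H\"older densities on the cube of every positive exponent (Appendix~\ref{app:holder}).

We next ask whether a valid measure can be an HSIC. For a design $\mu$, let $\M_\mu$ be the model of all laws with design $\mu$ and $Y\in\{\pm1\}$. We allow a separate measurable positive semidefinite kernel $k_S$ for every subset, depending arbitrarily on $\mu$, subject only to $\E k_S(X_S,X_S)<\infty$. For a binary response, the kernel on $Y$ contributes a constant factor, which we absorb into $k_S$. Then
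\begin{equation}\label{eq:hsic}
\HSIC_S(P)=\E\big[(Y-\E Y)(Y'-\E Y)\,k_S(X_S,X_S')\big],
\end{equation}
where $(X',Y')$ is an independent copy of $(X,Y)$. Call a subspace of $L^2(\mu)$ \emph{invariant} if every $E_S$ maps it into itself.

\begin{theorem}\label{thm:kernel}
Kernels $(k_S)$ making HSIC valid on $\M_\mu$ exist if and only if no nonzero bounded function is orthogonal to all finite-dimensional invariant subspaces of $L^2(\mu)$.

For $p\ge3$, no such kernels exist for any design in an open dense subset of the strictly positive $C^1$ densities on $[0,1]^p$, with the $C^1$ topology. This subset contains $1+\gamma\prod_{j=1}^3(2x_j-1)$ for every $\gamma\in(0,1)$.
\end{theorem}

For these designs and any kernels, there is a response for which either some maximizer omits a relevant feature or every maximizer includes an irrelevant one. Theorem~\ref{thm:main} supplies a valid measure for each of them. The negative conclusion covers distance covariance and normalized HSIC. It also covers the conditional covariance criterion of~\cite{FBJ09} with any fixed ridge $\lambda>0$. Up to sign and an additive constant, that criterion is~\eqref{eq:hsic} with the kernel $\ip{\phi(x)}{(\Sigma+\lambda)^{-1}\phi(x')}$, where $\Sigma$ is the covariance operator of the feature map $\phi(X_S)$. Gaussian designs are exceptional: the polynomials of bounded degree are invariant, so valid kernels exist.

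Finally, Assumption~\ref{as:pos} cannot be dropped from Theorem~\ref{thm:main}. For a known design we can say exactly what replaces it. The operator $E_S$ is the Gibbs update that resamples the features outside $S$. Say that $\mu$ is \emph{scan convergent} if $E_{S_m}\cdots E_{S_1}g$ converges in $L^2(\mu)$ for every $g\in L^2(\mu)$ and every sequence $S_1,S_2,\ldots$ of subsets.

\begin{theorem}\label{thm:gibbs}
Let $\mu$ be any law on $\R^p$. If $\mu$ is scan convergent, then some valid dependence measure on $\M_\mu$ can be estimated uniformly at the rate $n^{-1/2}$. Otherwise no valid dependence measure on $\M_\mu$ is uniformly estimable. The second case occurs for some $\mu$ on $\R^3$, although (a) and (d) hold in every $\M_\mu$.
\end{theorem}

Two limitations should be noted. First, our measure is defined by an infimum, and we give no efficient algorithm for it. The results settle what is statistically possible and leave the computational cost open. Second, the measure depends on the model, and this is unavoidable. Under the design density $1+\frac12\sin(2\pi mx_1)(2x_2-1)$ on the square, the set $\{1\}$ is sufficient for the binary response with mean $\sin(2\pi mx_1)$. The limiting law has the uniform design and mean $(2x_2-1)/4$. By~\eqref{eq:valid}, no continuous measure is valid for all these laws together.

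\subsection{Connections to Prior Literature}

The closest work is~\cite{LR24}, which fixes a radial kernel and constructs a distribution on which HSIC maximization fails. In Theorem~\ref{thm:kernel} the design comes first and the kernels are arbitrary. Larsen and Alexanderian~\cite{LA26} use products of kernels augmented by constants to make HSIC monotone in $S$, and we use the same device for~\eqref{eq:dmono}. Monotonicity alone does not prevent an irrelevant feature from raising the score. The invariance of polynomial spaces under Gaussian conditional expectations is classical; see~\cite{DKS08}.

Known valid measures include mutual information, the coefficient of Azadkia and Chatterjee~\cite{AC21}, and the explained variance $I_S$ itself~\cite{FBJ09,HDS22}. Parametric rates for integral functionals of this kind require smoothness~\cite{BM95}; see~\cite{DH26} for recent work on efficient estimation. Ruan, Liu and Jordan~\cite{RLJ25} prove exact recovery by kernel ridge regression when relevant and irrelevant features are independent and the ridge is below a distribution-dependent threshold. Kong~\cite{Kon26} shows that, once the processed alphabet has three states, no $C^1$-extendable functional both obeys data processing and vanishes exactly at independence. Our measure is only Lipschitz, and it is required to be valid only on the model.

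Conditional independence is not testable without assumptions~\cite{SP20,Sut26}, and the link between testability and closedness is classical~\cite{DP94}. Indeed, under (a), the distance from $P$ to $\CI_S$ is an obvious Lipschitz measure of \emph{conditional} dependence. That distance uses the joint law of $Y$ and all the features. The new content of Theorem~\ref{thm:main} is $(a)\Rightarrow(b)$: each subset is scored from $(X_S,Y)$ alone, and the scores of sufficient sets still tie exactly.

Our proof borrows two ideas. Lipschitz Lyapunov functions are built from chains with small total jump in topological dynamics~\cite{FP15}. Cutting a sequence into blocks and arguing by induction is standard for products of projections~\cite{AA65,Bau95}. The example in Theorem~\ref{thm:gibbs} rests on~\cite{KM14}; divergent products of conditional expectations are known, see~\cite{LHS19}.

\section{Proofs}

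We use two technical lemmas, both proved in the appendix.

\begin{lemma}[Uniform intersection property]\label{lem:inter}
Under Assumption~\ref{as:pos}, if $P_m\in\M$, $\Delta_S(P_m)\to0$ and $\Delta_T(P_m)\to0$, then $\Delta_{S\cap T}(P_m)\to0$. If the design density relative to $\nu$ lies in $[1/\Lambda,\Lambda]$, then $\Delta_{S\cap T}\le2\Lambda^2(\Delta_S+\Delta_T)$.
\end{lemma}

\begin{lemma}\label{lem:cont}
Suppose that $Y$ takes values in a fixed finite set and that the designs in $\M$ are uniformly absolutely continuous with respect to one probability measure. Then the expectation of any bounded measurable function of $n$ observations is continuous on $\M$. So is every uniformly estimable functional.
\end{lemma}

We also use the formula
\begin{equation}\label{eq:var}
I_S(P)=\sup_g\E\big[2\ip{g(X_S)}{\psi(Y)}-\|g(X_S)\|^2\big]-\|\E\psi(Y)\|^2,
\end{equation}
where $g$ ranges over continuous functions with $\|g\|\le1$. It shows that $I_S$ is lower semicontinuous.

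\subsection{Proof of Theorem~\ref{thm:main}}

The functional $I_S$ is valid but not Lipschitz. Replacing each $I_S$ by its largest $L$-Lipschitz minorant would destroy the ties between sufficient sets. We therefore regularize all the $I_S$ together, along sequences that follow these ties.

\subsubsection{Definition of $D$}\label{sec:def}

Let $P$ be any law. A \emph{route to $(S,P)$} is a sequence $(P_0,S_1,P_1,\dots,S_N,P_N)$, $N\ge1$, with
\[
P_0\in\M,\qquad P_i\in\CI_{S_i}\ \ (1\le i<N),\qquad (S_N,P_N)=(S,P).
\]
Its \emph{cost} is $\sum_{i=1}^Nd_{S_i}(P_{i-1},P_i)$. For $L\ge1$, define
\begin{equation}\label{eq:D}
D_S^L(P)=\inf_{\text{routes to }(S,P)}\big\{I_{S_1}(P_0)+L\cdot\text{cost}\big\},
\qquad
D_S=\sum_{j=0}^\infty\frac{2^{-j}}{(j+1)(j+2)}\,D_S^{2^j}.
\end{equation}
At step $i$, a route discards the features outside $S_i$, pays to perturb the law of $(X_{S_i},Y)$, and attaches new features that carry no further information about $Y$.

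\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $|D^L_S(P)-D^L_S(Q)|\le L\,d_S(P,Q)$ for all laws $P,Q$.
\item[(ii)] $D_T^L\le D_S^L$ for $T\subseteq S$.
\item[(iii)] $D_S^L(P)=D^L_{[p]}(P)$ for $P\in\CI_S$.
\item[(iv)] $0\le D_S^L(P)\le I_S(P)$ for $P\in\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), replace the last law of a route by $Q$. For (ii), replace its last set by $T$, and use~\eqref{eq:dmono} and, when $N=1$, the bound $I_T\le I_S$. For (iii), append the step $([p],P)$ to a route to $(S,P)$. This is allowed because $P\in\CI_S$, and it costs nothing. For (iv), use the route $(P,S,P)$.
\end{proof}

Since $\sum_j 1/((j+1)(j+2))=1$, the series in~\eqref{eq:D} converges and $D_S$ is $1$-Lipschitz for $d_S$. In particular, $D$ is a dependence measure.

It remains to show that insufficient sets score strictly less. The difficulty is that an arbitrarily cheap perturbation can raise $I$ by a constant, and a route may contain arbitrarily many perturbations.

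\subsubsection{Properties of Cheap Paths}

Assume (a). A \emph{path} is a sequence $(P_0,S_1,P_1,\dots,S_N,P_N)$, $N\ge0$, with $P_0\in\M$ and $P_i\in\CI_{S_i}$ for all $1\le i\le N$. Its cost is defined as before. Its \emph{core} is $S_1\cap\dots\cap S_N$, taken to be $[p]$ if $N=0$.

Write $P\reach_UR$ if there is a sequence of paths with core $U$ whose costs tend to $0$, whose first laws tend to $P$, and whose last laws tend to $R$. By~\eqref{eq:dmono}, the $d_U$-distance between any two laws on a path with core $U$ is at most its cost. Hence
\begin{equation}\label{eq:conserve}
\text{$P$, $R$ and all limits of intermediate laws have the same law of $(X_U,Y)$.}
\end{equation}
In particular, they have the same value of $I_U$.

For $U\ne[p]$, a \emph{block} is a path with core $U$ whose core becomes strictly larger when its last step is removed. Reading from the left, every path with core $U$ splits into one or more blocks followed by a remainder, possibly of length zero, whose core strictly contains $U$.

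\begin{lemma}[Cheap paths create no dependence in the limit]\label{lem:key}
For every $U\subseteq[p]$:
\begin{enumerate}
\item[(i)] If $P\reach_UR$, then $I(R)\le I(P)$.
\item[(ii)] If $P^m\reach_UR^m$ and $I(P^m)-I(R^m)\to0$, then $\Delta_U(P^m)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $|U|$. If $U=[p]$, then $P=R$ and $\Delta_U=0$. Let $U\ne[p]$, and assume both claims for all larger sets.

\emph{Step 1: one block.} Write $P\Rightarrow R$ if $P\reach_UR$ is witnessed by single blocks. Pass to a subsequence along which the last set $T$ and the core $V$ of the preceding steps are constant, and the next-to-last law converges to some $Q\in\M$. Then
\[
V\supsetneq U,\qquad V\cap T=U,\qquad P\reach_VQ,\qquad d_T(Q,R)=0.
\]
Since $\CI_T$ is closed, $R\in\CI_T$. Thus $I(R)=I_T(R)=I_T(Q)$, and
\begin{equation}\label{eq:block}
I(P)-I(R)=\big[I(P)-I(Q)\big]+\Delta_T(Q)\ \ge\ 0,
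\end{equation}
where the bracket is nonnegative by (i) for $V$. We claim further that
\begin{equation}\label{eq:star}
P^m\Rightarrow R^m\ \text{ and }\ I(P^m)-I(R^m)\to0\quad\text{imply}\quad\Delta_U(P^m)\to0.
\end{equation}
There are finitely many pairs $(V,T)$, so we may assume that the pair does not depend on $m$. By~\eqref{eq:block}, $\Delta_T(Q^m)\to0$ and $I(P^m)-I(Q^m)\to0$. Claim (ii) for $V$ gives $\Delta_V(P^m)\to0$. Also $\Delta_V(Q^m)\le\Delta_V(P^m)$, by (i) for $V$ and~\eqref{eq:conserve}. Lemma~\ref{lem:inter} now gives $\Delta_U(Q^m)\to0$. Finally,
\[
\Delta_U(P^m)=\Delta_U(Q^m)+I(P^m)-I(Q^m)\to0,
\]
which proves~\eqref{eq:star}.

\emph{Step 2: proof of (i).} Take paths witnessing $P\reach_UR$. Suppose first that the number of blocks is bounded along a subsequence. We may then assume that this number and the core of the remainder are constant, and that the laws at all junctions converge. Apply~\eqref{eq:block} to each block and the induction hypothesis to the remainder.

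Otherwise the number of blocks tends to infinity. By a diagonal argument, we may assume that for each $j\ge1$ the law at the end of the $j$th block \emph{counted from the right} converges to some $R_j$, and that the remainder has a constant core $V\supsetneq U$. Then $R_{j+1}\Rightarrow R_j$ and $R_1\reach_VR$, so
\[
I(R)\le I(R_1)\le I(R_2)\le\dots\le1.
\]
The increments of this sequence tend to zero, and~\eqref{eq:star} gives $\Delta_U(R_j)\to0$. By~\eqref{eq:conserve}, $I_U(R_j)=I_U(P)$ for all $j$. Therefore
\[
I(R)\le\lim_jI(R_j)=I_U(P)\le I(P).
\]

\emph{Step 3: proof of (ii).} For each $m$, cut the witnessing paths after their first block and pass to a subsequence. This gives $P^m\Rightarrow Q^m\reach_{W}R^m$ for some $Q^m\in\M$ and some $W\supseteq U$. By (i), which is now known for all such $W$, we have $I(R^m)\le I(Q^m)\le I(P^m)$. Apply~\eqref{eq:star}.
\end{proof}

\subsubsection{Finalizing Arguments}\label{sec:final}

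\paragraph{$(a)\Rightarrow(b)$.} We show that
\begin{equation}\label{eq:limit}
\lim_{L\to\infty}D_S^L(P)=I_S(P)\qquad\text{for }P\in\M.
\end{equation}
The limit exists by monotonicity in $L$, and it is at most $I_S(P)$. For each integer $L$, choose a route within $1/L$ of the infimum in~\eqref{eq:D}. Its cost is at most $2/L$. Pass to a subsequence along which $S_1$ is constant and $P_0\to Q_0$. By lower semicontinuity,
\[
I_{S_1}(Q_0)\le\lim_LD_S^L(P).
\]
If $N=1$ infinitely often, then $S_1=S$ and $d_S(Q_0,P)=0$, which proves~\eqref{eq:limit}. Otherwise we may assume that $N\ge2$, $P_1\to Q_1$, $P_{N-1}\to R$, and that the paths from $P_1$ to $P_{N-1}$ have a constant core. Then $Q_1\in\CI_{S_1}$ and $d_{S_1}(Q_0,Q_1)=d_S(R,P)=0$. Lemma~\ref{lem:key}(i) gives
\[
I_S(P)=I_S(R)\le I(R)\le I(Q_1)=I_{S_1}(Q_1)=I_{S_1}(Q_0),
\]
and~\eqref{eq:limit} follows again.

If $S$ is sufficient, then $D_S(P)=D_{[p]}(P)$ by Lemma~\ref{lem:basic}(iii). If it is not, then $D^L_{[p]}(P)-D^L_S(P)$ is nonnegative for every $L$ and tends to $\Delta_S(P)>0$, so $D_S(P)<D_{[p]}(P)$. The maximizers are therefore exactly the sufficient sets. Likewise, Lemma~\ref{lem:basic}(iv) and~\eqref{eq:limit} show that $D_S(P)=0$ exactly when $I_S(P)=0$.

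\paragraph{$(b)\Rightarrow(a)$.} This follows from~\eqref{eq:valid} and the continuity of each $D_T$.

\paragraph{$(b)\Rightarrow(c)$ and the bound~\eqref{eq:rate}.} By~\eqref{eq:dmono}, the left side of~\eqref{eq:rate} is at most $d_{[p]}(\widehat P_n,P)$. The kernel takes values in $[0,e]$. So this distance has mean at most $\sqrt{e/n}$, and it changes by at most $\sqrt{2e}/n$ when one observation is changed. By McDiarmid's inequality, it exceeds its mean by $t$ with probability at most $\exp(-nt^2/e)$.

\paragraph{$(c)\Rightarrow(d)$.} Choose $\epsilon_n\to0$ so that $\max_T|\widehat D_T-D_T|\le\epsilon_n$ with probability tending to one, uniformly over $\M$. Reject when $\max_T\widehat D_T-\max_{T\subseteq S}\widehat D_T>2\epsilon_n$, and use~\eqref{eq:valid}.

\paragraph{$(d)\Rightarrow(a)$ for finitely many response values.} By Lemma~\ref{lem:cont}, the rejection probability of a test at a limit point of $\CI_S$ is at most its size. By (d), such a point must belong to $\CI_S$. \qed

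\subsection{Proof of Theorem~\ref{thm:gap}}

By~\eqref{eq:modulus}, each $\Delta_S$ is continuous on $\M$, so (a) holds. Fix $\eta\ge0$ and put $\omega=A\eta^\theta$. Below, $C$ denotes constants depending only on $p$ and $\Lambda$.

We show by downward induction on $|U|$ that there is $r=r(p,\Lambda,|U|)\in[0,1)$ such that every path from $P$ to $R$ with core $U$ and cost at most $\eta$ satisfies
\begin{equation}\label{eq:contract}
\Delta_U(R)\le r\,\Delta_U(P)+C\omega.
\end{equation}
The values of $I_U$ at any two laws on such a path differ by at most $\omega$. Hence~\eqref{eq:contract} gives both $I(R)\le I(P)-(1-r)\Delta_U(P)+C\omega$ and $\Delta_U(P)\ge\Delta_U(R)-C\omega$, and so it implies
\begin{equation}\label{eq:drop}
I(R)\le I(P)-(1-r)\Delta_U(R)+C\omega.
\end{equation}

The case $U=[p]$ is trivial. Let $U\neq[p]$, and let $r'<1$ be a value of $r$ that works for all larger sets. Consider a block from $P$ to $R$ with last set $T$, next-to-last law $Q$, and preceding core $V$. By~\eqref{eq:drop} for $V$, and because $R\in\CI_T$,
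\[
I(Q)\le I(P)-(1-r')\Delta_V(Q)+C\omega,\qquad I(R)=I_T(R)\le I(Q)-\Delta_T(Q)+\omega.
\]
Put $\kappa=(1-r')/(2\Lambda^2)$. Adding these bounds and using Lemma~\ref{lem:inter} gives
\[
I(R)\le I(P)-\kappa\Delta_U(Q)+C\omega.
\]
The second bound also gives $\Delta_U(R)\le\Delta_U(Q)+2\omega$. Therefore
\[
(1+\kappa)\Delta_U(R)\le\Delta_U(P)+C\omega.
\]
Iterate this over the blocks of a path. The errors form a geometric series. By~\eqref{eq:drop} for its larger core, the remainder increases $\Delta_U$ by at most $C\omega$. This proves~\eqref{eq:contract} with $r=1/(1+\kappa)$.

Now take a route to $(S,P)$ of cost $\eta$, where $P\in\M$. If $N\ge2$, then~\eqref{eq:modulus} and~\eqref{eq:drop} give
\[
I_S(P)\le I(P_{N-1})+\omega\le I(P_1)+C\omega\le I_{S_1}(P_0)+C\omega.
\]
The resulting inequality also holds for $N=1$, directly from~\eqref{eq:modulus}. Consequently
\[
0\le I_S(P)-D_S^L(P)\le\sup_{\eta\ge0}\,(CA\eta^\theta-L\eta)\le C'L^{-\theta/(1-\theta)},
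\]
with $C'=C'(p,\Lambda,A,\theta)$. Let $\Delta=\Delta_S(P)\in(0,1]$, and let $j\ge0$ be the least integer for which the last bound is at most $\Delta/2$ at $L=2^j$. Then $2^j\le C''\Delta^{-(1-\theta)/\theta}$ and $D^{2^j}_{[p]}(P)-D^{2^j}_S(P)\ge\Delta/2$. Every term in the series for $D_{[p]}(P)-D_S(P)$ is nonnegative, and the $j$th term gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:kernel}}

Identify a law in $\M_\mu$ with $f=\E[Y|X]$, an arbitrary measurable function with $|f|\le1$. Then $S$ is sufficient if and only if $E_Sf=f$. Inner products below are in $L^2(\mu)$.

\begin{lemma}\label{lem:lyap}
Let $D$ be valid on $\M_\mu$, and put $M(f)=\max_TD_T(f)$. Then $M(E_Sf)\le M(f)$, with equality only if $E_Sf=f$.
\end{lemma}

\begin{proof}
Let $U\subseteq S$ be a minimal sufficient set for $E_Sf$. The law of $(X_U,Y)$ is the same under $f$ and $E_Sf$, so $M(E_Sf)=D_U(E_Sf)=D_U(f)\le M(f)$. If equality holds, then $U$ is a maximizer for $f$, and hence $U$ and $S$ are sufficient for $f$.
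\end{proof}

\subsubsection{Characterization of Valid Kernels}

Suppose that HSIC is valid. Let $L_0^2$ be the space of centered functions in $L^2(\mu)$. For centered $f$, we have $\HSIC_S(f)=\ip{f}{K_Sf}$ with a positive semidefinite operator $K_S$ on $L_0^2$. This operator is Hilbert--Schmidt, because $k_S(x,x')^2\le k_S(x,x)k_S(x',x')$. The function $M(f)=\max_S\ip{f}{K_Sf}$ is continuous and homogeneous on $L_0^2$. By scaling, validity and Lemma~\ref{lem:lyap} apply to all bounded centered $f$.

Choose a minimal set $U$ for which $E_U$ is the identity, and put $K=K_U$. Among bounded centered functions, those fixed by $E_T$ for some $T\subsetneq U$ form a finite union of proper subspaces. For every other $f$, the set $U$ is minimal sufficient, so $M(f)=\ip{f}{Kf}$. Such $f$ are dense, and the identity extends to $L_0^2$.

By Lemma~\ref{lem:lyap}, $K-E_SKE_S$ is positive semidefinite. Its quadratic form vanishes on the range of $E_S$, so the operator vanishes there. Thus $KE_S=E_SKE_S$, and taking adjoints gives $KE_S=E_SK$. The eigenspaces of $K$ with nonzero eigenvalues are therefore finite-dimensional and invariant. A bounded $f$ orthogonal to them and to the constants has $M(f)=0=M(E_\emptyset f)$. Lemma~\ref{lem:lyap} then gives $f=0$. This proves necessity.

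Conversely, by separability there are countably many nonzero finite-dimensional invariant subspaces $W_i$ whose closed span contains all the others. Let $(u_{il})_l$ be an orthonormal basis of $W_i$, let $\Pi_i$ be the projection onto $W_i$, and put $c_i=2^{-i}/\dim W_i$. Define
\[
K=\sum_ic_i\Pi_i,\qquad k_S(x_S,x_S')=\sum_{i,l}c_i\,(E_Su_{il})(x_S)\,(E_Su_{il})(x_S').
\]
The diagonal of $k_S$ has expectation at most $1$; we set the kernel to zero when either argument lies in the null set where the diagonal series diverges. Each $E_S$ is self-adjoint and preserves $W_i$, so it commutes with $K$. Hence
\[
\HSIC_{[p]}(f)-\HSIC_S(f)=\ip{f-E_Sf}{K(f-E_Sf)}.
\]
The function $f-E_Sf$ is bounded. Under the stated criterion, the right side is positive unless $f=E_Sf$. This proves sufficiency.

\subsubsection{Failure for Generic Designs}

Let $\mu$ have a strictly positive $C^1$ density $q$ on $[0,1]^p$, and put $Z=(X_3,\dots,X_p)$. Let $\rho(z)$ be the maximal correlation of $X_1$ and $X_2$ given $Z=z$. It is the norm of the integral operator on $L^2([0,1])$ with kernel
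\[
\frac{q(x_1,x_2|z)-q(x_1|z)q(x_2|z)}{\sqrt{q(x_1|z)q(x_2|z)}}.
\]
In particular, $\rho$ is Lipschitz in $z$ and depends continuously on $q$. We show that the criterion fails whenever $\rho$ is not constant.

The gradient of a Lipschitz function vanishes a.e.\ on each level set. A nonconstant $\rho$ has nonzero gradient on a set of positive measure. So there are $t_0>0$ and a set $G$ of positive measure such that $\rho\ge t_0$ on $G$ and $G\cap\{\rho=t\}$ is null for every $t$.

Consider the self-adjoint operator $\Gamma=E_{[p]\setminus\{2\}}E_{[p]\setminus\{1\}}E_{[p]\setminus\{2\}}$. It acts separately for each value of $z$. On functions of $x_1$ that are centered given $z$, it is compact and positive semidefinite, with top eigenvalue $\rho(z)^2$. For $h_l=X_1^l-\E[X_1^l|Z]$, define
\[
f_l=\lim_{m\to\infty}\mathbf 1_G(Z)\,\rho(Z)^{-2m}\,\Gamma^mh_l .
\]
For each $z\in G$, this limit is the projection of $h_l$ onto the top eigenspace. By dominated convergence it also exists in $L^2(\mu)$. Polynomials are dense, so $f=f_l$ is nonzero for some $l$.

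We have $\Gamma^mf=\rho(Z)^{2m}f$ for every $m$. On each fiber, $\Gamma$ is an integral operator whose kernel is bounded uniformly in $z$, and $f$ has $L^2$ norm at most $1$. The case $m=1$ and the bound $\rho\ge t_0$ therefore show that $f$ is bounded. Comparing moments shows that the spectral measure of $\Gamma$ at $f$ is
\[
B\mapsto\E\big[f(X)^2\,\mathbf 1\{\rho(Z)^2\in B\}\big].
\]
This measure has no atoms, so $f$ is orthogonal to every eigenvector of $\Gamma$. A finite-dimensional invariant subspace is spanned by eigenvectors of $\Gamma$. Hence the criterion fails.

The densities with nonconstant $\rho$ form an open set. To see that it is dense, consider two cases.
\begin{itemize}
\item If $\rho\equiv0$, multiply $q$ by $1+\epsilon x_1x_2x_3$ and normalize. Conditional independence of $X_1$ and $X_2$ then holds at $x_3=0$ and fails for $x_3>0$.
\item If $\rho\equiv\rho_0>0$, replace $q(x_1,x_2|z)$ by $(1-\epsilon x_3)q(x_1,x_2|z)+\epsilon x_3q(x_1|z)q(x_2|z)$. The maximal correlation becomes $(1-\epsilon x_3)\rho_0$.
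\end{itemize}
Both perturbations tend to zero in $C^1$ as $\epsilon\downarrow0$. Finally, the density in the statement has $\rho(z)=\gamma|2x_3-1|/3$. \qed

\subsection{Proof of Theorem~\ref{thm:gibbs}}

Convergence in $\M_\mu$ is weak convergence of $f$ in $L^2(\mu)$. So $\M_\mu$ is compact and (a) holds. For a nonempty collection $\A$ of subsets, let $\Pi_\A$ be the projection onto the functions fixed by every $E_S$, $S\in\A$. It is conditional expectation given the intersection of the completed $\sigma$-fields, so it preserves bounds. An \emph{$\A$-word} is a finite product of the $E_S$, $S\in\A$, in which each occurs at least once. The identity is the only $\emptyset$-word.

Choose functions $g_1,g_2,\dots$, bounded by $1$, such that for every $\A$ those lying in the range of $\Pi_\A$ span a dense subspace of that range. The quantity $\sum_i2^{-i}(\E[Y(g_i-E_Sg_i)(X)])^2$ is uniformly estimable and vanishes exactly on $\CI_S$. So (d) holds as well.

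\subsubsection{The Scan Convergent Case}

We repeat the construction of Section~\ref{sec:def} with
\[
d_S(P,Q)^2=\sum_{i:\,E_Sg_i=g_i}2^{-i}\big(\E_P[Yg_i]-\E_Q[Yg_i]\big)^2,
\]
using versions of the $g_i$ that depend only on $x_S$. On $\M_\mu$, these pseudometrics are continuous, satisfy~\eqref{eq:dmono}, and vanish exactly when the laws of $(X_S,Y)$ agree. Also $\E\,d_S(\widehat P_n,P)^2\le1/n$. The proof of $(a)\Rightarrow(b)$ used positivity only through Lemma~\ref{lem:key}(i), so it suffices to prove that statement anew.

Here $I(f)$ is a positive constant times the variance of $f$. It is weakly lower semicontinuous and does not increase under any $E_S$. After passing to a subsequence, it is therefore enough to prove the following claim.

\emph{Suppose that a sequence of paths with costs tending to $0$ uses exactly the sets in $\A$, and that their first and last elements tend to $f$ and $f'$. Then $f'$ lies in the weak closure of $\{wf: w\text{ an $\A$-word}\}$.}

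We use induction on $|\A|$, the empty case being trivial. This time, cut each path from the left into minimal segments that use every set in $\A$, followed by a remainder that uses fewer sets. Each segment consists of a path using fewer sets and one final step. In the limit, a single step with set $T$ acts as $E_T$. Words are weakly continuous, so the conclusion of the claim is preserved under concatenation. Taking limits at the junctions proves the claim for one segment, and also when the number of segments is bounded along a subsequence.

Suppose that the number of segments tends to infinity. By a diagonal argument, let $f_j$ be the limit at the end of the $j$th segment from the right. Then $f_j$ lies in the weak closure of $\{wf_{j+1}:w\text{ an $\A$-word}\}$. If $g_i$ is in the range of $\Pi_\A$, then $\ip{\cdot}{g_i}$ varies along a path by at most $2^{i/2}$ times its cost. Hence $\Pi_\A f_j=\Pi_\A f$ for all $j$.

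Fix $h_1\in L^2(\mu)$ and $\epsilon>0$. Successively choose $\A$-words $w_j$, and set $h_{j+1}=w_j^*h_j$, so that
\[
|\ip{f_j}{h_j}-\ip{f_{j+1}}{h_{j+1}}|=|\ip{f_j-w_jf_{j+1}}{h_j}|\le\epsilon2^{-j}.
\]
The $h_j$ are obtained along a scan in which every set of $\A$ recurs infinitely often. This scan converges in norm. Its limit is fixed by each $E_S$, $S\in\A$, and so equals $\Pi_\A h_1$. Thus $\ip{f_j}{h_j}\to\ip{\Pi_\A f}{h_1}$, and $|\ip{f_1-\Pi_\A f}{h_1}|\le\epsilon$. Since $h_1$ and $\epsilon$ are arbitrary, $f_1=\Pi_\A f$.

The induction hypothesis for the remainder now gives $f'=\Pi_\A f$. By scan convergence, this is a limit of $\A$-words applied to $f$. The claim follows.

\subsubsection{The Divergent Case}

Suppose that $v_m=E_{S_m}\cdots E_{S_1}v$ does not converge in norm. The products are contractions, so we may take $v$ bounded. After discarding finitely many steps, every set that occurs does so infinitely often; let $\A$ be the collection of these sets. Subtracting $\Pi_\A v$ and scaling, we may assume that $\Pi_\A v=0$ and $|v|\le1$. In particular, $v$ is centered, and $\|v_m\|$ decreases to some $c>0$.

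The theorem of Amemiya and Ando~\cite{AA65} states that products of finitely many orthogonal projections, each occurring infinitely often, converge weakly to the projection onto the intersection of their ranges. So $v_m\to0$ weakly. Run the scan backwards, and put $u_m=E_{S_1}\cdots E_{S_m}v_m$. Then $|u_m|\le1$ and $\ip{u_m}{v}=\|v_m\|^2\to c^2$. Along a subsequence, $u_m$ converges weakly to a centered $u\ne0$.

Suppose that a valid measure were uniformly estimable. By Lemma~\ref{lem:cont}, its maximum $M$ would be weakly continuous. Lemma~\ref{lem:lyap} would give, along the subsequence,
\[
M(0)=M(E_\emptyset u)<M(u)=\lim M(u_m)\le\lim M(v_m)=M(0),
\]
which is a contradiction.

It remains to give an example. Kopeck\'a and M\"uller~\cite{KM14} constructed three closed subspaces $H_1,H_2,H_3$ of $\ell^2$, a vector, and an order of projections onto these subspaces for which the iterates do not converge in norm. Realize $\ell^2$ as a Hilbert space of centered jointly Gaussian variables. The $\sigma$-field generated by $H_j$ is countably generated up to null sets, so it is generated by one real variable $X_j$. On the Gaussian space, $\E[\,\cdot\,|X_j]$ is the projection onto $H_j$. After the first projection, the iterates are functions of $(X_1,X_2,X_3)$. The law of this vector is therefore not scan convergent. \qed

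\appendix
\section{Proofs of Technical Results}

\subsection{Proof of Lemma~\ref{lem:inter}}

Let $\mu_m$ be the design of $P_m$, and let $f_m=\E_{P_m}[\psi(Y)|X]$, so that $\|f_m\|\le1$ pointwise. Then $\Delta_S(P_m)$ is the squared $L^2(\mu_m)$ distance from $f_m$ to the functions of $x_S$, and the nearest such function is also bounded by $1$.

Under the product measure $\nu$, conditional expectations satisfy $E_S^\nu E_T^\nu=E^\nu_{S\cap T}$. Hence
\[
\|f_m-E^\nu_{S\cap T}f_m\|_{L^2(\nu)}\le\|f_m-E_S^\nu f_m\|_{L^2(\nu)}+\|f_m-E_T^\nu f_m\|_{L^2(\nu)}.
\]
By Assumption~\ref{as:pos}, a uniformly bounded sequence tends to zero in $L^2(\mu_m)$ if and only if it does so in $L^2(\nu)$. So the right side tends to zero, and therefore $\Delta_{S\cap T}(P_m)\to0$.

If the density lies in $[1/\Lambda,\Lambda]$, each of the two changes of measure costs a factor $\Lambda$ in squared norm. This gives the second claim. \qed

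\subsection{Proof of Lemma~\ref{lem:cont}}

Take densities relative to the product of the dominating measure and the uniform law on the response values. They are uniformly integrable, and so are their $n$-fold products. A bounded measurable function is a limit, in the $n$-fold reference measure, of continuous functions with the same bound. Its expectation is thus a uniform limit on $\M$ of continuous functionals.

If $\widehat F_n$ estimates $F$ uniformly, then $\arctan F(P)$ is the uniform limit of $\E_P\arctan\widehat F_n$. So $F$ is continuous. \qed

\subsection{Proof of Proposition~\ref{prop:models}}

In model (i), every sequence of designs has a subsequence converging in total variation to a design equivalent to $\nu$. This gives Assumption~\ref{as:pos}, and shows that $\M$ is tight and closed.

Let $P_m\in\CI_S$ tend to $P$. Their designs then satisfy $\mu_m\to\mu$ in total variation. Take a bounded measurable $g(x)$ and a continuous $h(y)$, and put $\tilde g=g-E_S^\mu g$. Approximating $\tilde g$ in $L^1(\mu)$ by bounded continuous functions gives
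\[
\E_{P_m}[\tilde g(X)h(Y)]\to\E_P[\tilde g(X)h(Y)].
\]
By sufficiency, $\E_{P_m}[h(Y)|X]=a_m(X_S)$ for uniformly bounded functions $a_m$. Since $\int a_m\tilde g\,d\mu=0$,
\[
\E_{P_m}[\tilde g(X)h(Y)]=\int a_m\tilde g\,d(\mu_m-\mu)\to0.
\]
Thus $\E_P[\tilde g(X)h(Y)]=0$ for all $g$ and $h$, which means that $P\in\CI_S$.

In model (ii), Assumption~\ref{as:pos} holds with $\nu$ uniform on the cube. The design densities $q$ form a weak-$*$ compact subset of $L^\infty$. The map from $(q,f)$ to the law with density $q(x)(1+yf(x))/2$ is continuous when $f$ carries the uniform norm. So $\M$ is compact. The set $\CI_S$ is the image of the compact set of pairs in which $f$ depends only on $x_S$, so it is closed. \qed

\subsection{Condition~\eqref{eq:modulus} for H\"older Densities}\label{app:holder}

Let $k(u,u')=e^{-|u-u'|}$ and $Y\in\{\pm1\}$. Suppose that the joint densities lie in a fixed H\"older ball of exponent $a\in(0,1]$ in $x\in[0,1]^p$. Let $u$ be the difference of the densities of $(X_S,Y)$ under $P$ and $Q$. Extend $u$ as a H\"older function, mollify it at scale $t\le1$, and multiply by a fixed smooth cutoff equal to $1$ on the cube.

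The resulting function $u_t$ is within $Ct^a$ of $u$ on the cube. Its norm in the Hilbert space defining $d_S$ is at most $Ct^{-p}$, because the product Laplace norm involves at most one derivative in each coordinate. Hence
\[
\|u\|_{L^2}^2=\int uu_t+\int u(u-u_t)\le Ct^{-p}d_S(P,Q)+Ct^a.
\]
Optimizing over $t$ gives $\|u\|_{L^1}\le C\,d_S(P,Q)^{a/(2a+2p)}$. By~\eqref{eq:var}, $|I_S(P)-I_S(Q)|\le5\|u\|_{L^1}$. So~\eqref{eq:modulus} holds with $\theta=a/(2a+2p)$.

\end{document}
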